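# The quantum query complexity of independent component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu et al. proposed a quantum algorithm for independent component analysis (ICA) whose cost at fixed precision is polylogarithmic in the sample size. We determine how few queries any quantum ICA algorithm can make. Consider whitened mixtures of a large number $m$ of independent sub-Gaussian sources with kurtosis bounded away from zero, stored in a table whose entries can be queried in superposition. Finding the unmixing matrix to Frobenius error $\epsilon\le1$ takes $\tilde\Theta(m^{8/3}/\epsilon)$ queries. The lower bound holds for every sample size and every contrast function. The upper bound uses $\tilde O(m^2/\epsilon^2)$ samples and counts only queries, since its classical initialization takes exponential time. In comparison, classical algorithms must read $\tilde\Theta(m^3/\epsilon^2)$ entries, and quantum algorithms that load whole samples must read $\tilde\Theta(m^3/\epsilon)$. For a table of $N\gg m^2$ samples, reaching the accuracy that the data allow costs $\tilde\Theta(m^{5/3}\sqrt N)$ quantum queries.

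## I. Introduction

Independent component analysis recovers independent signals from their linear mixtures [1]. In the standard example, $m$ microphones record $m$ speakers at $N$ instants, and one looks for a matrix $W$ that turns the recordings back into separate voices. Most algorithms whiten the data and then optimize a contrast function over orthogonal $W$. FastICA [2] uses the kurtosis for this purpose, and kernel ICA [3] uses a determinant built from Gram matrices.

Xu, Xue, Chen, Wu and Guo [4] proposed a quantum algorithm that evaluates an adapted kernel contrast to precision $\epsilon_1$ at cost $O(\epsilon_1^{-2}\,\mathrm{polylog}(N/\epsilon_1))$, with factors of $m$ suppressed. They conclude that ICA is accelerated exponentially in $N$. A contrast value is only an intermediate quantity, however. To see how far this approach can be improved, one has to ask what it costs to find $W$ itself, by any method.

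Classically, Auddy and Yuan [5] determined the optimal sample size, which is of order $m^2/\epsilon^2$ for Frobenius error $\epsilon$. Reading these samples takes $m^3/\epsilon^2$ queries. The quantum multivariate mean estimator of Cornelissen, Hamoudi and Jerbi [6] estimates an $m\times m$ moment matrix from $\tilde O(m^2/\epsilon)$ whole samples, that is, from $\tilde O(m^3/\epsilon)$ entries. Their lower bound concerns worst-case random vectors and does not apply to ICA distributions. Belovs's characterization of distinguishing two distributions [7] gives an $\Omega(1/\epsilon)$ bound that does not grow with $m$. Nearly tight entrywise bounds are known for the top eigenvector of a matrix [8], but we know of none for ICA.

We show that the answer is $\tilde\Theta(m^{8/3}/\epsilon)$ for whitened mixtures of sub-Gaussian sources with kurtosis bounded away from zero. Three things follow.

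- At fixed accuracy, neither the classical nor the quantum query complexity grows with $N$.
- When the whole data set is needed, the quantum cost grows as $\sqrt N$, and the speedup is less than quadratic.
- Computing $Wx$ by loading all entries of a sample, as in [4], loses a factor $m^{1/3}$.

Several ingredients come from earlier work. Our algorithm draws indices from one distribution and estimates their weight under another, as in the distribution testers of [9, 10]. It reuses the draws in the manner of a quantum walk [11, 12]; the exponent $2/3$ also appears in collision counting [13]. It reads out a matrix by Jordan's method [14], as in [6].

The lower bound uses a one-parameter interpolation in the spirit of the polynomial method for collisions [15, 16], the tightness of the adversary bound [17], a single-sample adversary matrix as in [7], and dimension counting as in [18, 19]. Its two new steps are a comparison between rotating the sources and skewing them, and a norm that turns a two-point bound into a bound for all $\binom m2$ parameters at higher precision.

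Section II fixes the model and lists the tools. Section III states the results and explains the algorithm and the lower bound. Section IV concludes. The proofs are in Appendices A and B.

## II. Independent component analysis: model and tools

### A. ICA

Fix a constant $\beta\ge2$. The letters $c,C$ denote positive constants that depend at most on $\beta$ and may change between occurrences. Throughout, $m$ exceeds a sufficiently large constant. A tilde hides polylogarithmic factors in $m$ and in the inverse error parameters. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The symbol $\circ$ denotes entrywise products and powers.

**Definition 1 (Whitened ICA).** The sources $s_1,\dots,s_m$ are independent, with mean zero and variance one. They satisfy $Ee^{ts_l}\le e^{\beta t^2}$ for all real $t$, and their kurtoses $\kappa_l=Es_l^4-3$ satisfy $|\kappa_l|\ge1/\beta$. The observation is $x=As$, where $A$ is an unknown orthogonal matrix. The table $X=(x_{ij})$ has $N$ independent copies $X_1,\dots,X_N$ of $x$ as its columns.

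The error of an unmixing matrix $W$ is
$$\mathrm{err}(W,A)=\min_S\|WA-S\|_F,$$
where $S$ ranges over signed permutation matrices. Its square is the reconstruction error $\min_SE\|Wx-Ss\|_2^2$.

### B. Access to the data

A query is one use of
$$O_X|i\rangle|j\rangle|z\rangle=|i\rangle|j\rangle|z\oplus x_{ij}\rangle .$$
This is the oracle $O_{x_i}$ of [4], with the index $i$ also allowed in superposition, as a single quantum memory for the table would provide. Our algorithm uses that superposition. Our lower bounds also cover the separate oracles $O_{x_i}$.

Entries are rounded individually to a finite alphabet $\mathcal A$. The lower bounds hold for every rounding. The upper bounds assume $C\log(m/\epsilon)$ bits per entry, which makes the effect of rounding on all moments used below negligible.

A *whole-sample query* returns the entire column $X_j$. It is implemented by $m$ ordinary queries.

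### C. Tools

**Fact 1 (Amplification and simulation [20]).** Let $U$ be unitary, let $\Pi,\Pi'$ be projectors, and suppose $\|\Pi'U\Pi\|\le1/(2\gamma)$ with $\gamma\ge1$. There is a circuit, depending only on $\gamma$ and $\eta$, whose corresponding block is within $\eta$ of $\gamma\Pi'U\Pi$. It uses $U$, $U^\dagger$ and NOT gates controlled by the two projectors $O(\gamma\log(\gamma/\eta))$ times. Also, $O(t+\log(1/\eta))$ uses of a block encoding of a Hermitian $H$ implement $e^{itH}$ to error $\eta$.

**Fact 2 (Dual adversary bound [17]).** Let $\mathcal X,\mathcal Y$ be disjoint sets of equal-length strings over a finite alphabet. Suppose real vectors satisfy
$$\sum_{k:X_k\ne Y_k}\langle u_{X,k},v_{Y,k}\rangle=1,\qquad \sum_k\|u_{X,k}\|^2\le L,\qquad \sum_k\|v_{Y,k}\|^2\le L$$
for all $X\in\mathcal X$ and $Y\in\mathcal Y$. Then $O(L)$ queries distinguish $\mathcal X$ from $\mathcal Y$ with error at most $1/3$.

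**Fact 3 ([5, Theorem 2.3]).** From $n\ge Cm$ samples, a classical estimator finds, with probability at least $1-e^{-m}$, an orthogonal matrix whose columns are each within $C\sqrt{m/n}$ of those of $A$, up to signs and order.

The estimator of Fact 3 takes exponential time. It uses the data only through robust averages of $\langle u,x\rangle^4$ for unit vectors $u$, so our rounding does not affect it.

## III. Optimal quantum query bounds for ICA

### A. Main results

**Problem 1 (Source separation).** Given $O_X$ and $0<\epsilon\le1$, output $W$ with $\mathrm{err}(W,A)\le\epsilon$. For every model in Definition 1, the success probability must be at least $2/3$ over the samples and the measurements.

**Theorem 1.** For every $N$, a quantum algorithm for Problem 1 makes at least
$$\frac{c\,m^{8/3}}{\epsilon\log^{22}m}$$
queries. If $\epsilon\le c/\log^4m$, the exponent $22$ can be replaced by $4$. The bound holds even if all sources follow one known mixture of two Gaussians.

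**Theorem 2.** There is $N_0=\tilde O(m^2/\epsilon^2)$ such that, for $N\ge N_0$, Problem 1 can be solved with $\tilde O(m^{8/3}/\epsilon)$ quantum queries.

**Theorem 3.** For $N\ge N_0$, Problem 1 has classical query complexity $\tilde\Theta(m^3/\epsilon^2)$. Its quantum complexity in whole-sample queries is $\tilde\Theta(m^2/\epsilon)$. Both lower bounds hold for every $N$.

When $N$ exceeds $m^2$ by a suitable polylogarithmic factor, the best accuracy available from $N$ samples is $\epsilon=\tilde\Theta(m/\sqrt N)$. The numbers of entries read are as follows, up to logarithmic factors.

| Algorithm | Error $\epsilon\le1$ | Best error from $N$ samples |
|---|---|---|
| Classical | $m^3/\epsilon^2$ | $mN$ |
| Quantum, whole samples | $m^3/\epsilon$ | $m^2\sqrt N$ |
| Quantum, unrestricted | $m^{8/3}/\epsilon$ | $m^{5/3}\sqrt N$ |

The algorithm behind Theorem 2 estimates the moment matrix
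$$T(W)=E\{y^{\circ3}y^{\mathsf T}\},\qquad y=Wx,$$
and performs the FastICA update [2].

> **Algorithm 1: Source separation**
>
> **Input:** the oracle $O_X$ and the accuracy $\epsilon$.
>
> **Output:** an orthogonal $W$ with $\mathrm{err}(W,A)\le\epsilon$.
>
> **Queries:** $\tilde O(m^{8/3}/\epsilon)$.
>
> **Procedure:**
> 1. Read $Cm^{4/3}$ samples, and let $W$ be the transpose of the estimate in Fact 3.
> 2. Repeat $O(\log(2/\epsilon))$ times:
>    - On a fresh block of $\tilde O(m^2/\epsilon^2)$ samples, compute an estimate $\tilde T$ of $T(W)$ by Lemma 2.
>    - Normalize the rows of $(\tilde T-3I)W$, and replace $W$ by the orthogonal matrix nearest to the result.

### B. Evaluation of the fourth moments

The main subroutine evaluates a quartic form of one sample without reading the whole sample.

**Lemma 1.** Let $W$ be orthogonal, $\|V\|\le1$, $\Lambda\ge1$, $0<\eta<1/2$ and $\lambda=C\log(m/\eta)$. For $x\in\mathbb R^m$ put
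$$y=Wx,\qquad v=Vy,\qquad a=\frac1{m\Lambda^4}\sum_ly_l^3v_l .$$
There is a circuit $U$ making $\tilde O(m^{2/3})$ queries to $x$ such that
$$\big|\langle0|U|0\rangle-\sqrt m\,a/\lambda\big|\le\eta$$
whenever $\|x\|_\infty,\|y\|_\infty,\|v\|_\infty\le\Lambda$ and $|a|\le m^{-1/2}$.

The circuit stores $r$ amplitude-encoded copies of $y$. They define an unbiased estimate of $a$ with fluctuation $r^{-1/2}$, which can be evaluated on that scale with about $\sqrt m$ queries. Averaging down to the scale $m^{-1/2}$ takes $\sqrt{m/r}$ rounds. The total $r+m/\sqrt r$ is smallest at $r\approx m^{2/3}$.

Running this circuit on a superposition of matrices $V$ gives all $m^2$ moments together.

**Lemma 2.** Let $W$ be orthogonal. Suppose $N'$ samples satisfy $\|X_j\|_\infty,\|WX_j\|_\infty\le\Lambda$, where $\Lambda\ge C\sqrt{\log(mN')}$. Then
$$\hat T=\frac1{N'}\sum_j(WX_j)^{\circ3}(WX_j)^{\mathsf T}$$
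can be estimated to Frobenius error $\epsilon$, with failure probability $\eta$, using $\mathrm{poly}(\Lambda)\,\tilde O(m^{8/3}/\epsilon)$ queries.

### C. The hard mixtures

For the lower bound we take
$$s=(\xi+g)/\sqrt2,\qquad \xi\text{ uniform on }\{\pm1\}^m,\quad g\sim N(0,I).$$
These sources have kurtosis $-1/2$ and satisfy Definition 1. Put
$$R=\lfloor m^{2/3}\rfloor,\qquad \delta_0=\frac1{\sqrt m\,\log^3m}.$$

Fix an orthogonal $A_0$ all of whose $R\times R$ submatrices have norm at most $C\sqrt{R\log m/m}$. A Haar-random matrix has this property with positive probability. Indeed, $\Pr\{|u^{\mathsf T}A_0v|>t\}\le2e^{-mt^2/2}$ for fixed unit vectors $u,v$, and one takes a union bound over at most $(9m)^{2R}$ pairs from $1/4$-nets of $R$-sparse unit vectors.

For real antisymmetric $\theta$, let $P_\theta$ be the law of one rounded sample with mixing matrix $A_0e^\theta$.

**Lemma 3.** Let $\|\theta\|\le\delta_0$ and $N=m^2$. For any algorithm with at most $R/2$ queries, the acceptance probabilities under $P_\theta^{\otimes N}$ and $P_0^{\otimes N}$ differ by $O(\log^{-1/2}m)$.

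The proof shows that an infinitesimal rotation has the same effect as giving each $\xi_l$ a small random skewness. The skewness can be continued to size about $\sqrt{m/R}$ while the acceptance probability behaves like a bounded polynomial of degree about $R$. Its derivative is therefore at most about $R^{3/2}/\sqrt m$.

### D. From two mixtures to all parameters

Lemma 3 accounts for the factor $m^{2/3}$. We obtain the remaining factor $m^2/\epsilon$ through a norm on perturbations of the law of one sample.

Let $P$ be a distribution on $\mathcal A^m$, restricted to its support, and let $\psi=\sqrt P$. Identify a function $f$ on this set with a diagonal matrix. Let $\Delta_i(x,y)$ be $1$ if $x_i\ne y_i$ and $0$ otherwise. For a complex measure $\mu$ of total mass zero, define
$$\|\mu\|_*=\min\Big\{\max_i\|\Gamma\circ\Delta_i\|\ :\ \langle\psi|f\Gamma-\Gamma f|\psi\rangle=\mu(f)\text{ for all }f\Big\}.\tag{1}$$
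This is a quotient of a norm on matrices with zero diagonal.

**Lemma 4.**

(a) $\|\mu\|_*\le2\|\mu/P\|_{L^2(P)}$.

(b) If an $n$-query algorithm outputs $o$ with probability $p_o(X)$, then for every $N$,
$$\sum_o\Big|\int p_o\,d(P+\mu)^{\otimes N}\Big|\le e^{8n\|\mu\|_*}.$$

(c) Let $Q\le4P$ be a distribution, let $a=\|Q-P\|_*>0$, and let $N\ge10^4/a^2$. Some algorithm with $O(1/a)$ queries has acceptance probabilities under $P^{\otimes N}$ and $Q^{\otimes N}$ that differ by at least $1/4$.

From now on $P=P_0$. Part (c) turns Lemma 3 into a bound on the norm, and analytic continuation extends the bound to complex rotations.

**Lemma 5.** The map $\theta\mapsto P_\theta$ extends to an entire function on complex antisymmetric matrices. For real antisymmetric $\theta$ with $\|\theta\|\le1$ and complex $|z|\le c\delta_0/\log m$,
$$\|P_{z\theta}-P_0\|_*\le C|z|\,m^{-1/6}\log^4m .$$

By part (b), the output distribution of an algorithm with few queries is then close to a low-degree polynomial in $\theta$. Such a polynomial cannot identify many values of $\theta$.

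**Lemma 6.** There is a set $\mathcal S$ of at least $e^{cm^2}$ real antisymmetric matrices of norm at most $1$, with pairwise Frobenius distances at least $c\sqrt m$. Suppose that $\|P_{z\theta}-P_0\|_*\le\eta$ for all $\theta\in\mathcal S$ and all complex $|z|\le2\delta$. Then, for every $N$, identifying each $\theta\in\mathcal S$ from a table with law $P_{\delta\theta}^{\otimes N}$ with probability $2/3$ takes $\Omega(m^2/\eta)$ queries.

Theorem 1 follows by taking $\delta$ of order $\epsilon/\sqrt m$.

## IV. Conclusion

We have determined the quantum query complexity of whitened ICA with sub-Gaussian sources and kurtosis bounded away from zero, for large $m$ and Frobenius error at most one, up to logarithmic factors. The optimal improvement over classical algorithms is a factor $m^{1/3}/\epsilon$. No choice of contrast function, estimation circuit or optimizer can do better. The lower bound also applies to general mixing matrices, since these include the orthogonal ones.

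Several questions remain. Our algorithm assumes whitened data, and its initialization takes exponential time. It uses the kurtosis, and we do not know whether the more robust kernel contrast of [3, 4] can reach the same bound. The lower bound concerns stored samples. It does not address the amplitude-encoded densities suggested at the end of [4].

## Appendix A: Analysis of the algorithm

### 1. Proof of Lemma 1

Two queries and a controlled rotation prepare a state whose flagged part is $x/(\Lambda\sqrt m)$. Applying $W$, and then a unitary dilation of $V$, gives states $|y\rangle$ and $|v\rangle$ with flagged parts $y/(\Lambda\sqrt m)$ and $v/(\Lambda\sqrt m)$.

Prepare $|y\rangle^{\otimes r}$ with $r=\lceil m^{2/3}\rceil$. For a basis state $b$ of this register, let $\nu_l$ be the number of copies that are flagged and hold the index $l$. Put
$$\hat a(b)=\frac1{r\Lambda^2}\sum_l\nu_ly_lv_l .$$
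Under the Born distribution, each copy is flagged with index $l$ with probability $y_l^2/(m\Lambda^2)\le1/m$. Hence $\hat a$ is an average of $r$ independent variables in $[-1,1]$ with mean $a$, and each $\nu_l$ is binomial with mean at most one.

Call $b$ good if $\max_l\nu_l\le\lambda$ and $|\hat a(b)|\le\lambda/(4\sqrt r)$. Since $|a|\le r^{-1/2}$, the Chernoff and Hoeffding bounds show that $b$ is good except with probability $(\eta/m)^{10}$.

We now use Fact 1 at three levels. Each level is run with error a sufficiently high power of $\eta/m$, which costs only logarithmic factors.

*Step 1.* Controlled on $b$, multiply the $l$th flagged amplitude of a fresh copy of $|y\rangle$ by $\sqrt{\min(\nu_l/\lambda,1)}$. For good $b$, the flagged part now has norm at most $\sqrt{r/(\lambda m)}$. Amplify it by $\sqrt{m/r}$. Do the same for $|v\rangle$, and mark the two unflagged parts with different ancillas.

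Run one of these circuits and then the inverse of the other. The all-zero amplitude is the inner product of the flagged parts,
$$\frac mr\cdot\frac1{\lambda\Lambda^2m}\sum_l\nu_ly_lv_l=\frac{\hat a(b)}\lambda .$$

*Step 2.* Amplify this amplitude by $\sqrt r$. The resulting circuit $U'$ costs $\tilde O(\sqrt m)$ queries. It uses $b$ only as a control, and for good $b$ its all-zero amplitude is $\sqrt r\,\hat a(b)/\lambda$.

*Step 3.* Let $\Pi$ project onto $|y\rangle^{\otimes r}|0\rangle$. Averaging over $b$ gives $\Pi U'\Pi=(\sqrt r\,a/\lambda)\Pi$, up to the errors above. Amplify this block by $\sqrt{m/r}$, which is allowed because $|a|\le m^{-1/2}$. Then unprepare the $r$ copies.

Step 3 needs a NOT gate controlled by $\Pi$. The projectors $I-|y\rangle\langle y|$ on the $r$ copies commute, so their eigenvalues form an $r$-bit string. Any bit of this string can be read in superposition with $O(1)$ queries. Grover search computes its OR with small error, and then uncomputes the workspace, using $\tilde O(\sqrt r)$ queries.

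The total cost is $\tilde O\big(r+\sqrt{m/r}\,(\sqrt m+\sqrt r)\big)=\tilde O(m^{2/3})$. ∎

### 2. Proof of Lemma 2

Write $y_j=WX_j$. Let $G$ be an $m\times m$ matrix with independent entries, uniform on the centered grid $\{(k+\frac12)/L-\frac12:0\le k<L\}$. By Hoeffding's inequality and a net bound for $\|G\|$, all but a $10^{-4}$ fraction of the matrices $G$ satisfy
$$\|G\|\le\Lambda\sqrt m,\qquad \|Gy_j\|_\infty\le\Lambda^2\sqrt m,\qquad |\langle G,y_j^{\circ3}y_j^{\mathsf T}\rangle|\le\Lambda^5m$$
for every $j$. For these $G$, Lemma 1 applies to every sample with $V=G/(\Lambda\sqrt m)$. If the first inequality fails, use $V=0$.

Run the circuit of Lemma 1 controlled on $G$ and on a uniform superposition of $j$. Average it with its inverse to take the real part. This block encodes a Hermitian operator, diagonal in $G$, whose value on the good $G$ is $\langle G,\hat T\rangle/(\lambda\Lambda^5m)$ to any inverse polynomial precision.

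Simulate this operator for time $t=\pi L\lambda\Lambda m/2$ on the uniform superposition of $G$. The result is within $0.03$ in norm of the normalized state
$$\sum_G\exp\!\Big(2\pi iL\,\frac{\langle G,\hat T\rangle}{4\Lambda^4}\Big)|G\rangle .$$
This is a product of $m^2$ phase estimation states with phases $\hat T_{kl}/(4\Lambda^4)\in[-\frac14,\frac14]$. Inverse Fourier transforms give each $\hat T_{kl}$ to error $O(\Lambda^4/L)$ with probability at least $0.9$.

Take $L=\Theta(\Lambda^4m/\epsilon)$, and take entrywise medians over $O(\log(m/\eta))$ runs. Every entry is then correct to $\epsilon/m$ with probability $1-\eta$. Lemma 1 is used $\mathrm{poly}(\Lambda)\,\tilde O(m^2/\epsilon)$ times. ∎

### 3. Proof of Theorem 2

In each round, $W$ is independent of the fresh block of $N'$ samples. The coordinates of $x$ and $y=Wx$ are sub-Gaussian. Hence the hypothesis of Lemma 2 holds with high probability for $\Lambda=C\sqrt{\log(mN')}$, and
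$$E\|\hat T-T(W)\|_F^2\le\frac1{N'}\sum_{k,l}Ey_k^6y_l^2\le\frac{Cm^2}{N'}.$$
With $N'=\tilde O(m^2/\epsilon^2)$, Markov's inequality and Lemma 2 give $\|\tilde T-T(W)\|_F\le c_1\epsilon$ in all rounds with probability $0.9$. Here $c_1$ is a constant as small as we like.

Put $B=WA$ and $D=\mathrm{diag}(\kappa_l)$. Independence gives $Ey_k^3y_i=\sum_l\kappa_lB_{kl}^3B_{il}+3\delta_{ki}$. Therefore
$$(T(W)-3I)WA=B^{\circ3}D .$$
Suppose row $k$ of $B$ is within $d_k\le1/2$ of row $k$ of some signed permutation matrix. Row $k$ of $B^{\circ3}D$ then has one entry of modulus at least $(7/8)^3/\beta$, and its other entries have total norm at most $Cd_k^3$.

Normalizing the rows changes the error by at most a constant factor. Passing to the nearest orthogonal matrix at most doubles the Frobenius distance to any orthogonal target. The updated matrix $W'$ thus satisfies
$$\mathrm{err}(W',A)\le C\Big[\Big(\sum_kd_k^6\Big)^{1/2}+c_1\epsilon\Big].\tag{2}$$

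Fact 3 with a sufficiently large multiple of $m^{4/3}$ samples gives $d_k\le c_1m^{-1/6}$. By (2), the error after one round is at most $C(c_1^3+c_1)$, a small constant. From then on,
$$\mathrm{err}(W',A)\le C\,\mathrm{err}(W,A)^3+Cc_1\epsilon\le\tfrac12\mathrm{err}(W,A)+Cc_1\epsilon .$$
So $O(\log(2/\epsilon))$ rounds suffice. The initialization reads $O(m^{7/3})$ entries, and the rounds cost $\tilde O(m^{8/3}/\epsilon)$ queries. ∎

## Appendix B: Proofs of the lower bounds

We use the following standard Bernstein-type inequality twice.

**Lemma 7.** Let $\Phi$ be entire, with $|\Phi|\le1$ on $[-1,1]$ and $|\Phi|\le e^K$ on the unit disc, where $K\ge1$. Then $|\Phi(z)-\Phi(0)|\le11K|z|$ for $|z|\le1/(2K)$.

*Proof.* In either half disc, the harmonic measure of the semicircle seen from $z$ is $\frac2\pi\big|\arg\frac{1+z}{1-z}\big|\le2|z|$. Since $\log|\Phi|$ is subharmonic, $|\Phi(z)|\le e^{2K|z|}$. Apply the Schwarz lemma to $\Phi-\Phi(0)$ on the disc of radius $1/(2K)$. ∎

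### 1. Proof of Lemma 3

Put $M=mN=m^3$ and regard the table as a vector in $\mathbb R^M$. Absorb the factor $1/\sqrt2$ and the rounding into the acceptance probability $p:\mathbb R^M\to[0,1]$. As usual [15], $p$ is a finite sum of bounded functions, each depending on at most $R$ coordinates.

For $t\in[0,1]$ let $\mathbf A_t=I_N\otimes A_0e^{t\theta}$, and let $\alpha(t)$ be the acceptance probability under $P_{t\theta}^{\otimes N}$. Every $R\times R$ submatrix of $\mathbf A_t$ is block diagonal, and each block is within $\delta_0$ of a submatrix of $A_0$. Its norm is therefore at most
$$\rho=C\sqrt{R\log m/m}.$$
It suffices to show that $|\alpha'(t)|=O(\log^{-1/2}m)$. Fix $t$, and write $\mathbf A=\mathbf A_t$ and $\Theta=I_N\otimes\theta$.

*Step 1: The derivative.* The Gaussian part of the data is rotation invariant. Write it as $\mathbf Ag+g'$, with $g,g'$ independent and distributed as $N(0,I/2)$. Let $f(y)=E_{g'}\,p(\mathbf Ay+g')$, which is smooth with bounded derivatives. Then $\alpha(t+\tau)=Ef(e^{\tau\Theta}\xi+g)$, with $\xi$ uniform on $\{\pm1\}^M$.

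Antisymmetry gives $\sum_{k,l}\Theta_{kl}\partial_k\partial_lf=0$. Integration by parts in $g$ then gives
$$\alpha'(t)=\sum_{k,l}\Theta_{kl}E\{(\xi_l-\partial_l)\partial_kf(\xi+g)\}=\sum_lE\{w_l(\xi_l-\partial_l)f(\xi+g)\},$$
where $w=2\Theta^{\mathsf T}g$. Note that $E\|w\|_\infty\le C\delta_0\sqrt{\log m}$.

Condition on $g$ and absorb the shift $\mathbf Ag$ into $p$. Put $F(z)=E_{g'}\,p(z+g')$, and let $a_l$ be the columns of $\mathbf A$. By the choice of $\delta_0$, it is enough to prove that for every fixed $w\in[-1,1]^M$,
$$\mathcal L(F):=\sum_lw_lE_\xi\{(\partial_{a_l}F)(\mathbf A\xi)-\xi_lF(\mathbf A\xi)\}=O(\sqrt m\log^2m).\tag{3}$$

*Step 2: A trigonometric polynomial.* Define $q$ from $p$ by reducing each coordinate modulo $2\pi M$ into $[-\pi M,\pi M)$. With respect to normalized measure on this circle, a coordinate of $g'$ has density
$$k(z)=\sum_{\omega\in\mathbb Z/M}e^{-\omega^2/4}e^{i\omega z}.$$
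Let $k_B$ be the part of the sum with $|\omega|\le B=C\sqrt{\log m}$. For large $C$, we have $\|k-k_B\|_\infty+\|k'-k_B'\|_\infty\le M^{-10}$. Put $\tilde F=q*k_B^{\otimes M}$.

We have $\|k\|_1=1$ and $\|k'\|_1\le2$. Replacing the factors one at a time shows that $\tilde F$ and its first partial derivatives are within $O(M^{-9})$ of those of $q*k^{\otimes M}$. In particular, $|\tilde F|\le2$ on $\mathbb R^M$.

By the Gaussian tail bound, $q*k^{\otimes M}$ and its first partial derivatives are within $O(M^{-9})$ of those of $F$ on the cube $\|z\|_\infty\le\sqrt M$. This cube contains every point $\mathbf A\xi$. Hence $|\mathcal L(F)-\mathcal L(\tilde F)|=O(M^{-7})$.

Write $\tilde F(z)=\sum_\omega c_\omega e^{i\langle\omega,z\rangle}$. Each frequency $\omega$ that occurs has at most $R$ nonzero coordinates, all in $[-B,B]\cap\mathbb Z/M$. There are $e^{O(R\log m)}$ such frequencies, and $|c_\omega|\le1$.

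*Step 3: Skewing the signs.* Let
$$J_h=\begin{pmatrix}0&1\\1&h\end{pmatrix},\qquad \chi_h(u)=\langle0|e^{iuJ_h}|0\rangle .$$
For real $h$, this is the characteristic function of a two-point random variable $\xi^{(h)}$. Its values are $\pm1+h/2+O(h^2)$, with probabilities $\frac12(1\mp h/2)+O(h^2)$. Hence, for smooth $\varphi$,
$$\partial_hE\varphi(\xi^{(h)})\big|_{h=0}=\tfrac12E\{\varphi'(\xi)-\xi\varphi(\xi)\}.\tag{4}$$
For complex $h$ and real $u$, we use $\langle0|J_h|0\rangle=0$ and $\langle0|J_h^k|0\rangle=\langle1|J_h^{k-2}|1\rangle$ for $k\ge2$. These give
$$|\chi_h(u)|\le\min\Big\{e^{|u|\|J_h\|},\ 1+\tfrac12u^2e^{|u|\|J_h\|}\Big\}.\tag{5}$$

Let $H=1/(\rho B)$, which is at least $1$ for large $m$. Define the entire function
$$\Phi(\zeta)=\sum_\omega c_\omega\prod_l\chi_{\zeta Hw_l}(\langle a_l,\omega\rangle).$$
For real $\zeta$ it is an expectation of $\tilde F$, so $|\Phi(\zeta)|\le2$. By (4), $\Phi'(0)=\frac H2\mathcal L(\tilde F)$.

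*Step 4: Growth on the disc.* Let $|\zeta|\le1$, so that all the matrices $J_h$ involved have norm at most $2H$. Fix $\omega$ and put $u=\mathbf A^{\mathsf T}\omega$. Then $\|u\|_2\le B\sqrt R$.

By the submatrix bound, the $R$ coordinates of $u$ of largest modulus have Euclidean norm at most $\rho B\sqrt R=\sqrt R/H$. Their absolute values therefore sum to at most $R/H$, and every other coordinate has modulus at most $1/H$. Use the first bound in (5) on the large coordinates and the second on the rest:
$$\prod_l|\chi_{\zeta Hw_l}(u_l)|\le\exp(2R+4RB^2).$$
Thus $|\Phi|\le e^{O(R\log m)}$ on the unit disc. Lemma 7, applied to $\Phi/2$, gives $|\Phi'(0)|=O(R\log m)$. Hence
$$|\mathcal L(\tilde F)|=O(\rho BR\log m)=O\big(R^{3/2}m^{-1/2}\log^2m\big),$$
which proves (3). ∎

### 2. Proof of Lemma 4

**(a)** Take $\Gamma=|\sigma\psi\rangle\langle\psi|$ with $\sigma=\mu/P$. It is feasible in (1) because $\mu$ has total mass zero, and its norm is $\|\sigma\|_{L^2(P)}$. The matrix $\Gamma-\Gamma\circ\Delta_i$ is a block-diagonal part of $\Gamma$, so $\|\Gamma\circ\Delta_i\|\le2\|\Gamma\|$.

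**(b)** Take an optimal $\Gamma$ and define
$$\pi(f)=\begin{pmatrix}f&2[f,\Gamma]\\0&f\end{pmatrix},\qquad |\Psi\rangle=\frac1{\sqrt2}\begin{pmatrix}\psi\\\psi\end{pmatrix}.$$
By the Leibniz rule for commutators, $\pi$ is a unital algebra homomorphism. Also $\langle\Psi|\pi(f)|\Psi\rangle=(P+\mu)(f)$. Hence $\pi^{\otimes N}$ extends to a homomorphism on operator-valued functions of the table $X$, and its expectation in $\Psi^{\otimes N}$ is integration against $(P+\mu)^{\otimes N}$.

The image of $X\mapsto O_X$ is block diagonal in the address $(i,j)$. The block $(i,j)$ acts only on the answer register and the $j$th tensor factor, where it equals
$$\begin{pmatrix}O_i&2[O_i,\Gamma]\\0&O_i\end{pmatrix},\qquad O_i|z\rangle|x\rangle=|z\oplus x_i\rangle|x\rangle .$$
Since $[O_i,\Gamma]=[O_i,\Gamma\circ\Delta_i]$, its norm is at most $1+4\|\mu\|_*$.

Let $U_X$ be the unitary of the algorithm, with measurements deferred, and let $\Pi_o$ be the final projectors. For phases $c_o$,
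$$\sum_oc_op_o(X)=\langle0|U_X^\dagger\Big(\sum_oc_o\Pi_o\Big)U_X|0\rangle .$$
This is a product of $2n$ oracles and of contractions that do not depend on $X$. Its integral therefore has modulus at most $(1+4\|\mu\|_*)^{2n}$. Optimizing the phases proves (b).

**(c)** For real $\mu$ we may restrict (1) to real $\Gamma$, by taking real parts. By duality there is a real function $\phi$ with $(Q-P)(\phi)=a$ and
$$|\langle\psi|[\phi,\Gamma]|\psi\rangle|\le\max_i\|\Gamma\circ\Delta_i\|\quad\text{for all real }\Gamma.$$
By the Hahn–Banach theorem, this functional of $\Gamma$ equals $\sum_i\langle Z_i,\Gamma\circ\Delta_i\rangle$ for some matrices $Z_i$ whose trace norms sum to at most $1$.

Use singular value decompositions to write $Z_i(x,y)=\psi_x\psi_y\langle u_{x,i},v_{y,i}\rangle$ with balanced factors. Comparing coefficients of $\Gamma$ gives
$$\phi(x)-\phi(y)=\sum_{i:x_i\ne y_i}\langle u_{x,i},v_{y,i}\rangle .\tag{6}$$
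The costs $U(x)=\sum_i\|u_{x,i}\|^2$ and $V(y)=\sum_i\|v_{y,i}\|^2$ satisfy $E_PU\le1$ and $E_PV\le1$.

Normalize $E_P\phi=0$, so that $E_Q\phi=a$. By (6) and the Cauchy–Schwarz inequality, $2E_P\phi^2\le E_PU\cdot E_PV\le1$. Since $Q\le4P$, we get $E_Q\phi^2\le2$ and $E_QU\le4$.

Write a bar for an average over the $N$ columns of a table, and put
$$\mathcal X=\{\bar\phi\ge3a/4,\ \bar U\le400\},\qquad \mathcal Y=\{\bar\phi\le a/4,\ \bar V\le400\}.$$
The Chebyshev and Markov inequalities give $Q^{\otimes N}(\mathcal X)\ge0.98$ and $P^{\otimes N}(\mathcal Y)\ge0.98$.

Let $e_s(\tau)=e^{-s\tau}$ in $L^2(0,\infty)$, so that $\langle e_s,e_t\rangle=1/(s+t)$. For $X\in\mathcal X$ and $Y\in\mathcal Y$, assign to the entry $(i,j)$ the vectors
$$N^{-1/2}u_{X_j,i}\otimes e_{\bar\phi(X)-a/2},\qquad N^{-1/2}v_{Y_j,i}\otimes e_{a/2-\bar\phi(Y)} .$$
By (6), they satisfy the hypothesis of Fact 2 with $L=800/a$. The acceptance probabilities of the resulting algorithm differ by at least $0.98\cdot\frac23-(0.02+\frac13)>\frac14$. ∎

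### 3. Proof of Lemma 5

The density of $y=\xi+g$ is proportional to $e^{-\|y\|_2^2/2}\prod_l\cosh y_l$. The likelihood ratio of the law of $e^\theta y$ to the law of $y$ is therefore
$$r_\theta(y)=\prod_l\frac{\cosh\,(e^{-\theta}y)_l}{\cosh y_l}=E\big\{\exp\big(\xi^{\mathsf T}(e^{-\theta}-I)y\big)\,\big|\,y\big\}.$$
It is entire in $\theta$ and grows at most exponentially in $y$. Integrating it over the rounding cells defines the entire extension of $P_\theta$. The total mass remains $1$ by the identity theorem.

Let $\theta$ be real with $\|\theta\|\le1$, let $|z|\le\delta_0$, and let $B$ be the entrywise real part of $e^{-z\theta}-I$. Then $\|B\|\le2|z|$. The symmetric part of $B$ is the real part of $\cosh(z\theta)-I$, which has norm at most $|z|^2$. For $k\ge1$, Jensen's inequality and integration over $g$ give
$$E|r_{z\theta}|^k\le E\exp\big(k\,\xi^{\mathsf T}B\xi+\tfrac12k^2\|B^{\mathsf T}\xi\|_2^2\big)\le e^{3k^2m|z|^2}.$$
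Rounding replaces $r_{z\theta}$ by a conditional expectation $r=P_{z\theta}/P_0$, which obeys the same bound. With $k=\log^2m$, we get $\|r\|_{L^k(P_0)}\le3/2$. Lemma 4(a) now gives
$$\|P_{z\theta}-P_0\|_*\le5\qquad(z\in\mathbb C,\ |z|\le\delta_0).\tag{7}$$

Next let $z$ be real. We have $E_{P_0}\{r^2;\,r>3\}\le9\cdot2^{-k}\le m^{-10}$. Let $Q$ be $P_{z\theta}$ conditioned on $r\le3$. It has three properties:

- $Q\le4P_0$.
- $\|Q-P_{z\theta}\|_*=O(m^{-5})$, by Lemma 4(a).
- For $N=m^2$, the laws $Q^{\otimes N}$ and $P_{z\theta}^{\otimes N}$ are within $m^{-8}$ in total variation.

Suppose $\|Q-P_0\|_*$ exceeded a sufficiently large multiple of $m^{-2/3}$. Lemma 4(c) would then give an algorithm with at most $R/2$ queries that separates $P_{z\theta}^{\otimes N}$ from $P_0^{\otimes N}$ by $1/4-m^{-8}$. This contradicts Lemma 3. Hence
$$\|P_{z\theta}-P_0\|_*\le Cm^{-2/3}\qquad(z\in\mathbb R,\ |z|\le\delta_0).\tag{8}$$

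Let $\ell$ be a complex linear functional of dual norm at most one. By (7) and (8), Lemma 7 applies to
$$\zeta\mapsto\frac{\ell(P_{\zeta\delta_0\theta}-P_0)}{Cm^{-2/3}}$$
with $K=O(\log m)$. Taking the supremum over $\ell$ gives
$$\|P_{z\theta}-P_0\|_*\le Cm^{-2/3}(\log m)\,|z|/\delta_0$$
for $|z|\le c\delta_0/\log m$, as claimed. ∎

### 4. Proof of Lemma 6

Let $D=\binom m2$. At least half of the $2^D$ antisymmetric sign matrices have norm at most $C\sqrt m$. A greedy choice among them gives $e^{cm^2}$ matrices that differ pairwise in at least $D/4$ positions above the diagonal. Dividing by $C\sqrt m$ gives $\mathcal S$.

Take an $n$-query identification algorithm, and put $\pi_o(\theta)=\int p_o\,dP_\theta^{\otimes N}$ for $o\in\mathcal S$. This is an entire function of $\theta$. By Lemma 4(b),
$$\sum_o|\pi_o(z\theta)|\le e^{8n\eta}\qquad(\theta\in\mathcal S,\ |z|\le2\delta).$$
Let $\tilde\pi_o$ be the Taylor polynomial of $\pi_o$ of total degree $k=\lceil16n\eta\rceil+2$. Cauchy's estimates in $z$ give
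$$\sum_o|\pi_o(\delta\theta)-\tilde\pi_o(\delta\theta)|\le e^{8n\eta}2^{-k}\le1/4 .$$

The matrix $(\pi_o(\delta\theta))_{\theta,o\in\mathcal S}$ has diagonal entries at least $2/3$ and off-diagonal row sums at most $1/3$. So the matrix $(\tilde\pi_o(\delta\theta))$ is strictly diagonally dominant and has rank $|\mathcal S|$. Its columns are polynomials of degree at most $k$ in $D$ variables. Hence
$$e^{cm^2}\le\binom{D+k}k\le\big(e(1+D/k)\big)^k .$$
This forces $k=\Omega(m^2)$, and therefore $n=\Omega(m^2/\eta)$. ∎

### 5. Proof of Theorem 1

Let $\delta=C_1\epsilon/\sqrt m$, $k=\lceil C_2\epsilon^2\log^8m\rceil$ and $m'=\lfloor m/k\rfloor$. Construct $A_0$ and $\mathcal S$ in dimension $m'$, and consider the $m\times m$ mixing matrices
$$A_\theta=(I_k\otimes A_0e^{\delta\theta})\oplus I_{m-km'},\qquad\theta\in\mathcal S .$$
One sample of this model consists of $k$ independent samples from $P_{\delta\theta}$, together with coordinates that do not depend on $\theta$. A query to its table is therefore simulated by a query to a table with law $P_{\delta\theta}^{\otimes kN}$.

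For $\delta\le1/4$, the exponential series gives
$$\|e^{\delta\theta}-e^{\delta\theta'}\|_F\ge(2-e^\delta)\,\delta\|\theta-\theta'\|_F .$$
For large $C_1$, distinct $\theta,\theta'\in\mathcal S$ thus satisfy $\|A_\theta-A_{\theta'}\|_F\ge c\delta\sqrt{km'}>2\epsilon$.

Also $\|A_\theta^{\mathsf T}A_{\theta'}-I\|\le2\delta\le1/2$. Looking at each column shows that the signed permutation nearest to $A_\theta^{\mathsf T}A_{\theta'}$ is $I$. Consequently no $W$ has error at most $\epsilon$ for both matrices, and a solution of Problem 1 identifies $\theta$.

For large $C_2$, we have $2\delta\le c/(\sqrt{m'}\log^4m')$. Lemma 5 then applies in dimension $m'$ and gives $\eta=C\delta\,m'^{-1/6}\log^4m$. By Lemma 6, the number of queries is
$$\Omega\Big(\frac{m'^{13/6}}{\delta\log^4m}\Big)=\Omega\Big(\frac{m^{8/3}}{\epsilon\,k^{13/6}\log^4m}\Big).$$
We always have $k=O(\log^8m)$, and $k=1$ when $\epsilon\le c/\log^4m$. ∎

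### 6. Proof of Theorem 3

*Upper bounds.* A classical algorithm runs Algorithm 1 after reading all $N_0$ samples. With whole-sample queries, the amplitude in Lemma 1 is produced by two queries and a rotation. Algorithm 1 then costs $\tilde O(m^2/\epsilon)$ whole-sample queries.

*Lower bound for whole samples.* Regard a sample as a single letter, so that (1) involves only one matrix $\Delta$. Lemma 4(a), Lemma 4(b), Lemma 6 and (7) hold with the same proofs. The Schwarz lemma applied to (7) gives $\|P_{z\theta}-P_0\|_*\le5|z|/\delta_0$.

In the reduction of the previous subsection, one whole-sample query costs $k$ such queries in dimension $m'$. With $\delta_0$ taken in dimension $m'$, the lower bound is $\Omega\big(m'^2\delta_0/(k\delta)\big)=\tilde\Omega(m^2/\epsilon)$.

*Classical lower bound.* Use the matrices $A_\theta=A_0e^{\delta\theta}$ in dimension $m$, with $\theta\in\mathcal S$ and $\delta=C_1\epsilon/\sqrt m$. As before, a solution identifies $\theta$. Since the samples are independent and identically distributed, we may assume that an $n$-query algorithm touches only the first $n$ of them.

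Reveal their sign vectors $\xi_1,\dots,\xi_n$ for free. Before scaling and rounding, the entries are then independent Gaussians with means $(A_\theta\xi_j)_i$ and variance one. By the chain rule, the relative entropy between the transcripts under $A_\theta$ and $A_0$ is at most
$$\frac n2\,E\max_{i,j}\big((A_\theta-A_0)\xi_j\big)_i^2\le Cn\delta^2\log(mn).$$
Fano's inequality requires this to be $\Omega(m^2)$. Hence $n=\tilde\Omega(m^3/\epsilon^2)$. ∎
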